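# LOCAL SURROGATES FOR TEMPORAL COARSENING UNDER FINITE BUDGETS: UNIFORM ACCURACY, APPROXIMATION SCHEMES, AND MATCHING HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an $H$-step history is replaced by $K$ contiguous band sums, correlation couples all bands in the resulting task risk $J$. Anonymous (2026) proved that a block-additive surrogate equals $J$ for every partition, budget and task when the covariance is compound symmetric. We determine all covariances with this property, and then extend the guarantee to serially correlated histories. We construct surrogates $J_r$ whose terms involve $r+1$ consecutive bands and prove $|J_r-J|\le C\rho^rJ$, with $\rho<1$, for every partition, budget and task. The bound covers every stable autoregression, and its constants stay bounded as real roots approach $1$. For positively correlated AR(1) histories, the relative error is at most $(2r+8)2^{-r}$. Dynamic programming therefore minimizes the exact risk within a factor $1+\varepsilon$ in time $H^{O(\log(2/\varepsilon))}$. Already for AR(1), no local surrogate converges faster than geometrically, exact minimization is NP-hard, and the order of the exponent is optimal under the exponential time hypothesis.

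## 1 INTRODUCTION

A forecaster that may read only $K$ band averages of an $H$-step history has to choose where the bands end. Given a history covariance $\Sigma$ and a task geometry $M$, a partition $\mathcal P$ is scored by its linear reconstruction risk $J(\mathcal P;\Sigma,M)$. The classical dynamic program (Fisher, 1958; Bellman, 1961) minimizes sums of single-band costs. Under correlation, $J$ is generally not such a sum.

Anonymous (2026) minimizes a surrogate $\widetilde J$ that discards covariance between bands. Theorem 1 of that paper gives $\widetilde J=J$ for all partitions and tasks when $\Sigma=\sigma^2I+\lambda\mathbf 1\mathbf 1^\top$. Its Theorem 3 approximates the AR(1) risk by a multiple of the isotropic risk. That result needs a scalar task with regular residuals and wide bands, and its constant grows like $(1-|\phi|)^{-4}$. The paper gives no finite-budget guarantee for minimizing $J$ under serial correlation, and its audits show that $\widetilde J$ can misorder partitions badly.

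Neighboring results do not supply such a guarantee. Sampling-design theory is asymptotic in $K$ for a fixed process and task (Sacks & Ylvisaker, 1966; Ritter, 1996). The closest approximation schemes treat one regression target or a sum of marginal variances (Das & Kempe, 2008; Mahalanabis & Štefankovič, 2012), whereas a general $M$ couples arbitrarily distant lags. Appendix B compares these results and identifies the techniques we borrow.

We keep the quantifiers of the compound-symmetry theorem: every partition, every budget and every $M\succeq0$. There are four contributions:

1. *Exactness.* We characterize the covariances for which $\widetilde J$ is exact, and those for which any block-additive objective is exact (Theorem 1).
2. *Approximation.* Our main result gives local surrogates with geometrically small relative error on a class that contains compound symmetry and all stable autoregressions. The constants can stay bounded while the condition number of $\Sigma$ diverges (Theorems 2 and 3).
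3. *Optimization.* The exact risk has a polynomial-time approximation scheme on this class. The scheme can be made fully polynomial for each fixed AR(1) coefficient in $(0,1)$ (Corollary 2).
4. *Limits.* The geometric rate and the running-time exponents have the best possible order, the latter under the exponential time hypothesis (Theorem 4). Persistent seasonality defeats every local surrogate (Proposition 1).

## 2 PROBLEM FORMULATION: EXACT RISK AND LOCAL SURROGATES

Let $q\in\mathbb R^H$ be centered with covariance $\Sigma\succ0$, and put $\Omega=\Sigma^{-1}$. Cuts $0=h_0<\dots<h_K=H$ define bands $I_k=\{h_{k-1}+1,\dots,h_k\}$ of widths $n_k$. Let $P$ map $q$ to its band sums. For $M\succeq0$,

$$J(\mathcal P;\Sigma,M)=\operatorname{tr}(M\mathcal R),\qquad \mathcal R=\Sigma-\Sigma P^\top(P\Sigma P^\top)^{-1}P\Sigma. \tag{1}$$

The truncation surrogate is $\widetilde J=\sum_k\operatorname{tr}(M_{I_kI_k}R_{I_k})$, where $R_I$ is the residual matrix in equation 1 for the covariance $\Sigma_{II}$ and the single band $I$.

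Call an objective **$r$-local** if it has the form $F(\mathcal P)=\sum_kF_k(h_{k-r-1},\dots,h_k)$, with $h_j=0$ for $j<0$. The functions $F_k$ may depend arbitrarily on $\Sigma$ and $M$. Block-additive objectives are $0$-local.

Our surrogates condition on distant lags. Let $\mathcal Z_{a,e}$ be the space of vectors that are supported on $I_a\cup\dots\cup I_e$ and sum to zero on each band. Let the columns of $N_{a,e}$ be a basis of this space, and define

$$\mathcal R_{a,e}=N_{a,e}(N_{a,e}^\top\Omega N_{a,e})^{-1}N_{a,e}^\top,\qquad \mathcal C(a,e)=\operatorname{tr}(M\mathcal R_{a,e}).$$

An empty range or a zero space gives $\mathcal C=0$, and a first index below $1$ is read as $1$. For Gaussian $q$, $\mathcal C(a,e)$ is the risk that remains when all band sums and all lags outside bands $a,\dots,e$ are known. Set

$$J_r(\mathcal P;\Sigma,M)=\sum_{k=1}^K\big[\mathcal C(k-r,k)-\mathcal C(k-r,k-1)\big]. \tag{2}$$

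Since $\mathcal C(a,e)$ depends only on the cuts $h_{a-1},\dots,h_e$, the surrogate $J_r$ is $r$-local.

## 3 TRACTABLE REDUCTIONS AT EVERY FINITE BUDGET

We first determine how far exact additivity extends, and then what replaces it under serial correlation. All proofs are in Appendix A.

Call $u$ *balanced* if $\mathbf 1^\top u=0$. For an integer $b\ge0$, consider the following condition.

**(L$_b$) Finite range.** $u^\top\Omega v=0$ whenever $u$ and $v$ are balanced and are supported on disjoint intervals with at least $b$ lags between them.

**Theorem 1 (Characterization of exact additivity).**

*(a) Fix $3\le K\le H-1$. Then $\widetilde J=J$ for all $K$-band partitions and all $M\succeq0$ if and only if all off-diagonal entries of $\Omega$ are equal.*

*(b) The following are equivalent: for each $M\succeq0$, some interval cost $C_M$ satisfies $J(\mathcal P)=\sum_{I\in\mathcal P}C_M(I)$ for all partitions; condition (L$_0$) holds; $J_0=J$ for all partitions and all $M\succeq0$.*

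Part (a) includes $\operatorname{diag}(d)+\lambda dd^\top$ for every positive vector $d$ and $\lambda\ge0$. Compound symmetry is the case of constant $d$.

Outside these classes, truncation can fail by an unbounded factor. Take $\Sigma_{ij}=\phi^{|i-j|}$, the bands $\{1\}$ and $\{2,\dots,H\}$, and the target $q_2$. Then $J\le1-\phi^2$, while $\widetilde J\to1$ as $H\to\infty$.

The main theorem needs one more condition. Let $\nabla$ be the backward difference. Given $c_0>0$ and $c_1,\dots,c_p\ge0$, put

$$|u|_c^2=\min\Big\{\sum_{j=0}^pc_j\|\nabla^j\tilde u\|^2:\ \tilde u\in\ell^2(\mathbb Z),\ \tilde u=u\text{ on }\{1,\dots,H\}\Big\}.$$

**(C$_{p,\kappa}$) Comparison.** For some such coefficients, $|u|_c^2\le u^\top\Omega u\le\kappa|u|_c^2$ for all balanced $u$.

**Theorem 2 (Uniform geometric accuracy).** *For all $b,p,\kappa$ there are $C<\infty$ and $\rho<1$ with the following property. If $\Sigma$ satisfies (L$_b$) and (C$_{p,\kappa}$), then*

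$$|J_r(\mathcal P;\Sigma,M)-J(\mathcal P;\Sigma,M)|\le C\rho^r\,J(\mathcal P;\Sigma,M) \tag{3}$$

*for every $r\ge0$, every partition $\mathcal P$ and every $M\succeq0$. The constants do not depend on $H$, $K$, the band widths or the coefficients $c_j$. If $b=0$, the error is zero.*

Compound symmetry has $b=p=0$ and $\kappa=1$. Stationarity is not assumed. Independence from the ratios of the $c_j$ is what allows arbitrarily long correlation lengths.

**Corollary 1 (Autoregressive and ARMA histories).** *Let $q$ be stationary with spectral density $s_0(\theta)/\prod_{i=1}^p|1-z_ie^{\mathrm i\theta}|^2$, where the $z_i$ are closed under conjugation and*

$$|z_i|<1,\qquad |1-z_i|\le B(1-|z_i|). \tag{4}$$

*(a) If $s_0$ is constant, equation 3 holds with constants depending only on $p$ and $B$.*

*(b) If $s_0$ is even, continuous and positive, then for every $\eta>0$ some $r$-local objective has relative error at most $\eta$ on all partitions, with $r$ depending only on $\eta,p,B$ and $s_0$.*

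Every stable autoregression satisfies equation 4 for some $B$, and part (b) covers every stable, invertible ARMA process. Roots in $[0,1)$ have $B=1$, however close to $1$ they are. For AR(1), the constants are explicit.

**Theorem 3 (AR(1), uniformly up to the unit root).** *Let $\Sigma_{ij}=\phi^{|i-j|}$ with $0<\phi<1$, and let $n_{\min}$ be the smallest band width. For every $r\ge0$, every partition and every $M\succeq0$,*

$$|J_r-J|\le(2r+8)\,\tau^rJ,\qquad \tau=\min\Big\{\frac12,\ \frac{3\phi}{(1-\phi^2)\,n_{\min}}\Big\}.$$

Compared with Theorem 3 of Anonymous (2026), the price is a richer surrogate. In return, the task needs no regularity, the error has order $n_{\min}^{-r}$ in place of $n_{\min}^{-1}$, and the bound survives both $n_{\min}=1$ and $\phi\to1$.

Some restriction on the roots is unavoidable.

**Proposition 1 (Seasonality defeats locality).** *Fix $r\ge0$, $\alpha\ge1$ and a period $m\ge2$. Let $q$ be the stationary unit-variance autoregression $q_j=\varrho q_{j-m}+\text{noise}$, with target $q_1$, $K=r+5$ and $H=Km$. If $\varrho<1$ is close enough to $1$, no $r$-local $F$ satisfies $J\le F\le\alpha J$ on all $K$-band partitions.*

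## 4 EXACT-RISK OPTIMIZATION: ALGORITHMS AND LOWER BOUNDS

A uniform relative error $\eta<1$ preserves the order of any two partitions whose risks differ by more than the factor $(1+\eta)/(1-\eta)$. It therefore turns a global minimizer of the surrogate into a near-minimizer of $J$.

**Algorithm 1** Coarsening with a local surrogate

**Require:** $\Sigma$, $M$, budget $K$, tolerance $0<\varepsilon\le1$.

1. Choose $r$ so that the relative error in Theorem 2 or 3 is at most $\varepsilon/3$.
2. Tabulate the summand of equation 2 for every tuple of at most $r+2$ consecutive cuts.
3. Minimize $J_r$ by dynamic programming, with the band count and the last $r+1$ cuts as the state.
4. Return the minimizer $\widehat{\mathcal P}$.

**Corollary 2 (Approximation schemes).**

*(a) For fixed $b,p,\kappa$, Algorithm 1 achieves $J(\widehat{\mathcal P})\le(1+\varepsilon)\min_{|\mathcal P|=K}J(\mathcal P)$ in $H^{O(\log(2/\varepsilon))}$ arithmetic operations.*

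*(b) For AR(1) with $0<\phi<1$, the same guarantee is achievable in $H^{O(1)}(2/\varepsilon)^{O(\log(2/(1-\phi)))}$ operations, with absolute implied constants.*

Both schemes use exactly $K$ bands and allow $M$ of any rank.

We use the exponential time hypothesis (ETH) through its consequence that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 4 (Matching lower bounds).** *Consider AR(1) covariances with $0<\phi<1$.*

*(a) There is an absolute $c>0$ such that, for each $r$, some instance forces every $r$-local objective to have relative error at least $c^{r+1}$ on some partition.*

*(b) For each fixed rational $\phi$, minimizing $J$ over $K$-band partitions, given $H$, $K$ and a rational $M\succeq0$, is NP-hard.*

*(c) Let $\phi$ be part of the input. Under ETH, no $(1+\varepsilon)$-approximation algorithm runs in time $H^{o(\log(1/\varepsilon))}$ or $(1/\varepsilon)^{o(\log(1/(1-\phi)))}$, even up to a factor polynomial in the input length.*

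## 5 DISCUSSION

Anonymous (2026) distinguishes approximation, optimization and transfer gaps. On the class treated here, the first two can be made arbitrarily small with a guarantee at every finite budget. Our results do not address transfer to a nonlinear reader, and we report no experiments.

The scope has further limits. An unrestricted sample covariance need not satisfy our conditions with useful constants, and fractional long memory is not covered. The constants in Theorem 2 are not optimized, and Algorithm 1 is practical only for small $r$. Theorem 4(c) does not exclude a running time $f(\varepsilon)H^{O(1)}$ with $f$ growing sufficiently fast. Proposition 1 is consistent with the poor surrogate fidelity reported on the Electricity benchmark, but it does not establish the cause.

## 6 CONCLUSION

Exact block additivity holds only for a narrow, explicitly described family of covariances. Approximate locality holds much more widely, with geometric accuracy for all partitions and tasks at once. For autoregressive histories it gives near-optimal partitions in polynomial time, although exact minimization is already NP-hard for AR(1).

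## A PROOFS

Write $\langle u,v\rangle_\Omega=u^\top\Omega v$, and let $\|\cdot\|_\Omega$ be the associated norm. Unmarked norms are Euclidean. Put $\mathcal Z=\mathcal Z_{1,K}=\ker P$. Within $\mathcal Z$, orthogonality refers to $\langle\cdot,\cdot\rangle_\Omega$, and $\Pi_{a,e}$ is the orthogonal projection onto $\mathcal Z_{a,e}$. Both $J$ and $\mathcal C$ are linear in $M$, so it suffices to prove relative error bounds for $M=ww^\top$.

### A.1 FORMULATION

**Lemma 1 (Precision form of the risk).** *We have $\mathcal R=\mathcal R_{1,K}$. If $M=ww^\top$ and $y=\mathcal Rw$, then $\mathcal C(a,e)=\|\Pi_{a,e}y\|_\Omega^2$ and $J=\|y\|_\Omega^2$. Moreover, $\langle y,u\rangle_\Omega=w^\top u$ for $u\in\mathcal Z$.*

*Proof.* The ranges of $\Sigma^{1/2}P^\top$ and $\Sigma^{-1/2}N_{1,K}$ are Euclidean orthogonal complements. Add their projections and multiply by $\Sigma^{1/2}$ on both sides to obtain $\mathcal R=\mathcal R_{1,K}$.

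The vector $\mathcal R_{a,e}w$ is the $\Omega$-orthogonal projection of $\Sigma w$ onto $\mathcal Z_{a,e}$, and its squared norm is $w^\top\mathcal R_{a,e}w$. The remaining claims follow because $\mathcal Z_{a,e}\subseteq\mathcal Z$. □

For $a\le e$, define

$$D(a,e)=\mathcal C(a,e)-\mathcal C(a+1,e)-\mathcal C(a,e-1)+\mathcal C(a+1,e-1).$$

Telescoping gives

$$J=\sum_{a\le e}D(a,e),\qquad J_r=\sum_{0\le e-a\le r}D(a,e). \tag{5}$$

For $a<e$, put

$$\mathcal Y=\mathcal Z_{a+1,e-1},\qquad \mathcal F=\mathcal Z_{a,e-1}\cap\mathcal Y^\perp,\qquad \mathcal G=\mathcal Z_{a+1,e}\cap\mathcal Y^\perp.$$

Let $\delta(a,e)\le1$ be the largest value of $|\langle x,x'\rangle_\Omega|$ over the unit balls of $\mathcal F$ and $\mathcal G$.

**Lemma 2 (Error from omitted windows).** *Assume (L$_b$). Let $\mathcal D$ be a set of pairs $a<e$, and let $\delta_m\ge0$ satisfy $\delta(a,e)\le\delta_{e-a}$ on $\mathcal D$. Then*

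$$\sum_{(a,e)\in\mathcal D}|D(a,e)|\le J\sum_{m\ge1}(m+b+1)\delta_m.$$

*Proof.* By Lemma 1,

$$D(a,e)=\langle y,(\Pi_{\mathcal F+\mathcal G}-\Pi_{\mathcal F}-\Pi_{\mathcal G})y\rangle_\Omega.$$

Since $\mathcal F\cap\mathcal G=0$, the map $E(x,x')=x+x'$ is a bijection from $\mathcal F\times\mathcal G$ to $\mathcal F+\mathcal G$. The eigenvalues of $E^*E$ lie within $\delta(a,e)$ of $1$. The same is therefore true of $EE^*=\Pi_{\mathcal F}+\Pi_{\mathcal G}$ on $\mathcal F+\mathcal G$. Hence

$$|D(a,e)|\le\delta(a,e)\,\|\Pi_{a,e}y\|_\Omega^2.$$

For fixed $m$, the spaces $\mathcal Z_{a,a+m}$ with $a$ in one residue class modulo $m+b+1$ are mutually orthogonal by (L$_b$). Thus $\sum_a\|\Pi_{a,a+m}y\|_\Omega^2\le(m+b+1)J$. Summing over $m$ proves the claim. □

### A.2 EXACT ADDITIVITY

*Proof of Theorem 1.* Let $u_i$ be the vector with entries $1$ and $-1$ at lags $i$ and $i+1$, and zeros elsewhere.

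(a) Equality for all $M\succeq0$ means $\mathcal R=\bigoplus_kR_{I_k}$. Because $3\le K\le H-1$, each pair $I=\{i,i+1\}$ is a band of some $K$-band partition. Use that partition, and let $v=\Sigma_{II}^{-1}(u_i)_I$, extended by zero.

The formula for $R_I$ gives $\mathcal Rv=u_i$, so $v^\top(\Sigma-\mathcal R)v=0$. Since $\Sigma-\mathcal R\succeq0$, it follows that $\Sigma v=u_i$. Thus $\Omega u_i$ is supported on $I$, which says that $\Omega_{j,i}=\Omega_{j,i+1}$ for $j\notin I$. By symmetry, the strict upper triangle of $\Omega$ is constant along both rows and columns, and is therefore constant.

Conversely, suppose $\Omega$ is a diagonal matrix plus a multiple of $\mathbf 1\mathbf 1^\top$. If $u$ is balanced and supported on a band $I$, then $\Omega u$ is supported on $I$, so $(\Omega u)_I=\Sigma_{II}^{-1}u_I$. The spaces $\mathcal Z_{k,k}$ are thus mutually orthogonal, and on each of them the form $\Omega$ agrees with $\Sigma_{I_kI_k}^{-1}$. Lemma 1, applied to $\Sigma$ and to each $\Sigma_{I_kI_k}$, gives $\mathcal R=\bigoplus_kR_{I_k}$.

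(b) Under (L$_0$), the spaces $\mathcal Z_{k,k}$ are mutually orthogonal. Hence $J=J_0$, which is block-additive.

Now assume block additivity, and let $|i-j|\ge2$. Compare the singleton partition with the three partitions that merge $\{i,i+1\}$, $\{j,j+1\}$, or both. By additivity and Lemma 1, the residual matrix of the last one is

$$\frac{u_iu_i^\top}{\|u_i\|_\Omega^2}+\frac{u_ju_j^\top}{\|u_j\|_\Omega^2}.$$

The inverse Gram matrix of $(u_i,u_j)$ is therefore diagonal, so $\langle u_i,u_j\rangle_\Omega=0$. The vectors $u_i$ supported in an interval span its balanced vectors, which gives (L$_0$). □

### A.3 GEOMETRIC ACCURACY

Put $L=3(p+1)$ and $\nu=\lfloor K/L\rfloor$. For $0\le i\le\nu$, *patch* $i$ consists of the bands with indices in $[(i-1)L+1,(i+1)L]\cap[1,K]$. Each band lies in at most two patches.

**Lemma 3 (Stable splitting on an arbitrary partition).** *Assume (C$_{p,\kappa}$). There is $\Gamma=\Gamma(p,\kappa)\ge1$ such that each $u\in\mathcal Z$ has a decomposition*

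$$u=\sum_{i=0}^\nu u^{(i)},\qquad \sum_i\|u^{(i)}\|_\Omega^2\le\Gamma\|u\|_\Omega^2,$$

*where $u^{(i)}\in\mathcal Z$ is supported on patch $i$ and vanishes on every band on which $u$ vanishes.*

*Proof.* (1) *Cutting off the partial sums.* Let $\tilde u$ attain $|u|_c$. Define $U:\mathbb Z\to\mathbb R$ by $U(0)=0$ and $\nabla U=\tilde u$. Then $U$ vanishes at every cut.

For $1\le i\le\nu$, let $X_i=[h_{(i-1)L},h_{iL}]$, of length $\ell_i\ge L$. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Set

$$\sigma_i(j)=\sigma\big((j-h_{(i-1)L})/\ell_i\big),\qquad \sigma_0=1,\qquad \sigma_{\nu+1}=0,\qquad \chi_i=\sigma_i-\sigma_{i+1}.$$

Let $u^{(i)}$ be the restriction of $\nabla(\chi_iU)$ to $\{1,\dots,H\}$. These vectors sum to $u$ and are supported on their patches. They lie in $\mathcal Z$ because $\chi_iU$ vanishes at every cut. If $u$ vanishes on a band, then $U$ vanishes there and at both bounding cuts, so each $u^{(i)}$ vanishes on that band.

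(2) *A Poincaré inequality.* The *stencil* of $\nabla^sU(j)$ is $\{j-s,\dots,j\}$. Let $\|\nabla^sU\|_{X_i}$ be the Euclidean norm over stencils contained in $X_i$.

For $s\le p$, the $s$-th divided difference of $U$ at any $s+1$ cuts in $X_i$ is zero. It is also a convex combination of divided differences at consecutive integers in $X_i$ (see de Boor, 2005). To verify this, write $[\hat x]$ for the divided difference on the nodes $x_0<\dots<x_{s+1}$ with $x$ omitted, and repeatedly fill gaps using

$$(x_{s+1}-x_0)[\hat x_l]=(x_l-x_0)[\hat x_{s+1}]+(x_{s+1}-x_l)[\hat x_0].$$

Consequently, $\nabla^sU$ takes both a nonpositive and a nonnegative value within $X_i$. Its largest absolute value there is at most its total variation. By Cauchy–Schwarz,

$$\|\nabla^sU\|_{X_i}\le2\ell_i\|\nabla^{s+1}U\|_{X_i}\qquad(0\le s\le p). \tag{6}$$

(3) *Each order separately.* Fix $1\le t\le p+1$, and let $C_p$ denote constants depending only on $p$. We have $|\nabla^s\sigma_i|\le C_p\ell_i^{-s}$ for $s\le t$, and

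$$\nabla^t(\sigma_iU)(j)=\sum_{s=0}^t\binom ts\nabla^s\sigma_i(j)\,\nabla^{t-s}U(j-s).$$

With equation 6, this gives $\|\nabla^t(\sigma_iU)\|_{X_i}\le C_p\|\nabla^tU\|_{X_i}$.

On $X_i$, the only nonzero cutoffs are $\chi_{i-1}=1-\sigma_i$ and $\chi_i=\sigma_i$. On a stencil contained in no $X_i$, every $\sigma_i$ is identically $0$ or identically $1$, because $t\le\ell_i/3$. On such a stencil, one cutoff equals $1$ and the others vanish. Therefore

$$\sum_i\|\nabla^t(\chi_iU)\|^2\le C_p\|\nabla^tU\|^2.$$

Multiplying by $c_{t-1}\ge0$ and summing over $t$ gives $\sum_i|u^{(i)}|_c^2\le C_p|u|_c^2$. The comparison condition yields the claim with $\Gamma=C_p\kappa$. □

*Proof of Theorem 2.* We use the subspace-correction argument of Kornhuber et al. (2018) to bound $\delta(a,e)$.

(1) *An approximate projection.* Fix $a<e$. Let $Q_i$ be the orthogonal projection onto the vectors in $\mathcal Y$ supported on patch $i$, and put $Q=\sum_iQ_i$.

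Patches whose indices differ by at least $b+2$ are separated by at least $b$ bands, so their spaces are orthogonal. Hence $0\preceq Q\preceq(b+2)I$. For $u\in\mathcal Y$, the pieces in Lemma 3 lie in $\mathcal Y$, and

$$\|u\|_\Omega^2=\sum_i\langle Q_iu,u^{(i)}\rangle_\Omega\le\langle u,Qu\rangle_\Omega^{1/2}\,\Gamma^{1/2}\|u\|_\Omega.$$

Thus $Q\succeq\Gamma^{-1}I$ on $\mathcal Y$, while $Q=0$ on $\mathcal Y^\perp$. With $Z=I-Q/(b+2)$ and $\vartheta=1-1/((b+2)\Gamma)$, we obtain

$$\|Z^t-(I-\Pi_{\mathcal Y})\|_\Omega\le\vartheta^t\qquad(t\ge0). \tag{7}$$

(2) *Localizing the two ends.* Let $x\in\mathcal F$ and $x'\in\mathcal G$ have norm at most $1$. Split $x$ by Lemma 3, and let $x_0$ be the sum of the at most two pieces whose patches contain band $a$. The other pieces lie in $\mathcal Y$. Hence $x=(I-\Pi_{\mathcal Y})x_0$ and $\|x_0\|_\Omega^2\le2\Gamma$, and $x_0$ is supported on bands with indices below $a+2L$.

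In the same way, $x'=(I-\Pi_{\mathcal Y})x_0'$ with $\|x_0'\|_\Omega^2\le2\Gamma$, where $x_0'$ is supported on bands with indices above $e-2L$.

(3) *Finite propagation.* By (L$_b$), one application of $Z$ extends a support by at most $2L+b$ bands. If $e-a\ge(t+2)(2L+b)$, it follows that $\langle Z^tx_0,x_0'\rangle_\Omega=0$. Equation 7 then gives

$$|\langle x,x'\rangle_\Omega|=|\langle(I-\Pi_{\mathcal Y})x_0,x_0'\rangle_\Omega|\le2\Gamma\vartheta^t.$$

Together with the trivial bound $\delta\le1$ for short windows, this shows

$$\delta(a,e)\le2\Gamma\,\vartheta^{(e-a)/(2L+b)-3}.$$

Apply Lemma 2 to the pairs with $e-a>r$ and use equation 5. The result is equation 3 for any fixed $\rho\in(\vartheta^{1/(2L+b)},1)$. If $b=0$, the spaces $\mathcal Z_{k,k}$ are mutually orthogonal and every $\delta(a,e)$ is zero. □

*Proof of Corollary 1.* (a) The precision matrix of a finite stretch of an AR($p$) process has bandwidth $p$, so (L$_p$) holds. Write $s$ for the spectral density. The Schur complement formula gives

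$$u^\top\Omega u=\min_{\tilde u}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_j\tilde u_je^{\mathrm ij\theta}|^2}{s(\theta)}\,d\theta,$$

where $\tilde u$ ranges over the $\ell^2$ extensions of $u$.

Put $\lambda=|1-e^{\mathrm i\theta}|^2$, the symbol of $\nabla^*\nabla$. For each $z=z_i$, equation 4 gives $|1-z|\le B|1-ze^{\mathrm i\theta}|$. The triangle inequality then gives $\sqrt\lambda\le(B+1)|1-ze^{\mathrm i\theta}|$ and $|1-ze^{\mathrm i\theta}|\le|1-z|+\sqrt\lambda$. Therefore

$$\frac{|1-z|^2+\lambda}{2(B+1)^2}\le|1-ze^{\mathrm i\theta}|^2\le2(|1-z|^2+\lambda).$$

The polynomial $\prod_i(|1-z_i|^2+\lambda)$ has positive coefficients. Thus (C$_{p,\kappa}$) holds with $\kappa=(2B+2)^{2p}$.

(b) Choose a positive even trigonometric polynomial $g$ such that $gs_0$ is uniformly close to $1$, and let $\Sigma'$ result from replacing $s_0$ by $1/g$. By the Fejér–Riesz factorization, $\Sigma'$ is autoregressive of order $p+\deg g$. By the argument for (a), it satisfies (C$_{p,\kappa}$) with $\kappa=(2B+2)^{2p}\max g/\min g$.

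For a scalar task,

$$J=\min_z\,(w-P^\top z)^\top\Sigma\,(w-P^\top z),$$

which is monotone and homogeneous in $\Sigma$. Hence $\min(gs_0)J(\Sigma')\le J(\Sigma)\le\max(gs_0)J(\Sigma')$. The required objective is $J_r(\,\cdot\,;\Sigma',M)$, with $r$ supplied by Theorem 2. □

### A.4 AR(1) HISTORIES

*Proof of Theorem 3.* Write $\phi=e^{-2\alpha}$ and $\mu=(1-\phi)^2/\phi=4\sinh^2\alpha$. For $H\ge2$,

$$\frac{1-\phi^2}{\phi}\|u\|_\Omega^2=\mu\|u\|^2+\sum_{j<H}(u_{j+1}-u_j)^2+(1-\phi)(u_1^2+u_H^2). \tag{8}$$

At each internal cut $h$, introduce a midpoint value through

$$(u_{h+1}-u_h)^2=\min_\xi\,\big[2(u_h-\xi)^2+2(\xi-u_{h+1})^2\big].$$

An interior band of width $n$ then contributes the positive definite form

$$\Psi_n(\xi,\xi')=\min_{u_1+\dots+u_n=0}\Big[2(\xi-u_1)^2+\sum_{j<n}(u_{j+1}-u_j)^2+2(u_n-\xi')^2+\mu\|u\|^2\Big].$$

Define the *coupling* of a form $A\xi^2+2E\xi\xi'+A'\xi'^2$ to be $|E|/\sqrt{AA'}$.

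(1) *One band.* Put $u_0=2\xi-u_1$ and $u_{n+1}=2\xi'-u_n$. The minimizer makes $-u_{j-1}+2\cosh(2\alpha)u_j-u_{j+1}$ constant for $1\le j\le n$, and the minimum equals $\xi(u_0-u_1)+\xi'(u_{n+1}-u_n)$.

With $t_j=\alpha(2j-n-1)$, the odd and even solutions with zero sum are proportional to

$$\sinh t_j\qquad\text{and}\qquad \cosh t_j-\frac{\sinh(\alpha n)}{n\sinh\alpha}.$$

Set $T=\tanh(\alpha n)$ and $X=\tfrac n2\sinh(2\alpha)=n(1-\phi^2)/(4\phi)$. Substitution yields

$$\Psi_n(-1,1)=\frac{4\tanh\alpha}{T},\qquad \Psi_n(1,1)=\frac{4T\tanh\alpha}{1-T/X}.$$

Let $\omega=T^2/(1-T/X)$ be the ratio of the second value to the first. Since $T/(1-T^2)=\tfrac12\sinh(2\alpha n)\ge X$, we have $\omega\ge1$. Comparing power series gives

$$X\ge\alpha n=\operatorname{artanh}T\ge\frac{T}{1-T^2/3},$$

so $\omega\le3$.

By reflection symmetry, the coupling of $\Psi_n$ is $\tau_n=(\omega-1)/(\omega+1)$, which is at most $1/2$. If $X\ge3/2$, then $\omega\le X/(X-1)$, and $\tau_n\le1/(2X-1)\le3/(4X)$. If $X<3/2$, then $1/2<3/(4X)$. In either case,

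$$\tau_n\le\min\Big\{\frac12,\frac{3\phi}{(1-\phi^2)n}\Big\}. \tag{9}$$

(2) *Couplings are submultiplicative.* Let two positive definite forms have coefficients $(A_1,E_1,A_1')$ and $(A_2,E_2,A_2')$. Identify the second variable of the first form with the first variable of the second, and minimize their sum over it. The resulting squared coupling is

$$\frac{E_1^2E_2^2}{[A_1(A_1'+A_2)-E_1^2]\,[A_2'(A_1'+A_2)-E_2^2]}\le\frac{E_1^2}{A_1A_1'}\cdot\frac{E_2^2}{A_2A_2'}.$$

For $e\ge a+2$, eliminating bands $a+1,\dots,e-1$ therefore leaves a form $\Psi$ with coupling at most $\pi=\prod_{a<k<e}\tau_{n_k}$. In particular,

$$\Psi(\xi,-\xi')\le\frac{1+\pi}{1-\pi}\,\Psi(\xi,\xi').$$

(3) *From coupling to angle.* Any $x\in\mathcal F$ and $x'\in\mathcal G$ can be written as $x=(I-\Pi_{\mathcal Y})u$ and $x'=(I-\Pi_{\mathcal Y})v$, with $u\in\mathcal Z_{a,a}$ and $v\in\mathcal Z_{e,e}$. By equation 8,

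$$\frac{1-\phi^2}{\phi}\|x+x'\|_\Omega^2=\min_{\xi,\xi'}\big[\Phi(u,\xi)+\Psi(\xi,\xi')+\Phi'(\xi',v)\big]$$

for nonnegative quadratic forms $\Phi$ and $\Phi'$. Replacing $(\xi',v)$ by $(-\xi',-v)$ leaves $\Phi'$ unchanged. Hence $\|x-x'\|_\Omega^2\le\frac{1+\pi}{1-\pi}\|x+x'\|_\Omega^2$. Taking unit vectors and both signs gives

$$\delta(a,e)\le\prod_{a<k<e}\tau_{n_k}. \tag{10}$$

This also holds for $e=a+1$, where the product is empty. Lemma 2 with $b=1$ now bounds the relative error by

$$\sum_{m>r}(m+2)\tau^{m-1}\le\tau^r\sum_{j\ge0}(r+3+j)2^{-j}=(2r+8)\tau^r.\qquad\square$$

### A.5 APPROXIMATION SCHEMES

*Proof of Corollary 2.* A relative error of $\varepsilon/3$ suffices, since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

(a) Theorem 2 allows $r=O(\log(2/\varepsilon))$. There are $H^{O(r+1)}$ table entries and transitions, and each entry takes $O(H^3)$ operations.

(b) Put $\ell=3/(1-\phi)$, $t(n)=\min\{1/2,\ell/n\}$ and $\eta=(\varepsilon/48)^2$. In the expansion of $J$ in equation 5, retain exactly the terms with $\prod_{a<k<e}t(n_k)\ge\eta$.

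By equations 9 and 10, an omitted pair with $e-a=m$ has $m\ge2$ and

$$\delta(a,e)\le\min\{\eta,2^{1-m}\}\le\sqrt\eta\,2^{(1-m)/2}.$$

Lemma 2 bounds the relative error by $16\sqrt\eta=\varepsilon/3$.

Use as the state the band count, the current cut, the longest suffix of widths whose $t$-product is at least $\eta$, and the width just before that suffix, if there is one. The state and the next width determine both the next state and all retained terms ending at the new band. Dynamic programming therefore minimizes the retained sum.

It remains to count suffixes. An integral bound gives $\sum_{n\ge1}t(n)^2\le\ell$. For $s=3+\log_2\ell$, it follows that $\sum_nt(n)^s\le1/2$. The number of width sequences with product at least $\eta$ is thus at most

$$\eta^{-s}\sum_{j\ge0}\Big(\sum_nt(n)^s\Big)^j\le2\eta^{-s}.$$

All other factors in the running time are polynomial in $H$. □

### A.6 LOWER BOUNDS

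Suppose four partitions $\mathcal P_{00},\mathcal P_{01},\mathcal P_{10},\mathcal P_{11}$ arise from two choices for each of two cuts whose indices differ by at least $r+2$. No term of an $r$-local objective $F$ depends on both cuts, so

$$F(\mathcal P_{00})+F(\mathcal P_{11})=F(\mathcal P_{01})+F(\mathcal P_{10}). \tag{11}$$

*Proof of Proposition 1.* Let $\mathcal P_{00}$ have $h_k=km$. Obtain the other three partitions by increasing $h_2$, $h_{r+4}$, or both, by one.

As $\varrho\to1$, the sum over a lengthened band minus the sum over the first band tends to $q_1$ in mean square. Hence $J(\mathcal P_{01})$ and $J(\mathcal P_{10})$ tend to $0$.

Let $u$ repeat the length-$m$ pattern $(1,-1,0,\dots,0)$. It has zero band sums under $\mathcal P_{00}$, and $\|u\|_\Omega^2=2+2(K-1)(1-\varrho)/(1+\varrho)\to2$. Lemma 1 gives $J(\mathcal P_{00})\ge u_1^2/\|u\|_\Omega^2\to1/2$.

If $J\le F\le\alpha J$, equation 11 would give $J(\mathcal P_{00})\le\alpha[J(\mathcal P_{01})+J(\mathcal P_{10})]$. This fails for $\varrho$ near $1$. □

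All three parts of Theorem 4 come from one construction.

**Lemma 4 (Encoding pairwise conflicts).** *There is an absolute integer $C_0\ge20$ with the following property. Take $k\ge2$ lists of $n$ items, with any symmetric conflict relation between items of different lists. Let $\phi\in(0,1)$ be rational, and let $d\ge C_0kn^2$ be an integer with $(1-\phi)d\ge10$. Put*

$$H=(k+1)d,\qquad K=k+1,\qquad f=\frac{\phi}{8(1-\phi)d},\qquad \Delta=\frac{\phi f^k}{H^4}.$$

*Identify list $i$ with $W_i=\{id+1,\dots,id+n\}$. One can compute, in polynomial time, a rational $M\succeq0$ and a number $J_*$ such that every $K$-band partition satisfies:*

- *$J\le2H^{14}$;*
- *$J=J_*$ if $h_i\in W_i$ for all $i\le k$ and no two selected items conflict;*
- *$J\ge J_*+\Delta$ otherwise.*

*Proof.* (1) *Signed kernels can be realized by tasks.* Let $s=Aq$ be the vector of partial sums, and put $V=A\Sigma A^\top$. Since $\Sigma\succeq\frac{1-\phi}2I$ and $\|A^{-1}\|\le2$, we have $V\succeq\frac{1-\phi}8I\succeq H^{-1}I$.

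Write $V[h]$ for the principal submatrix on $h_1,\dots,h_K$, and put $\Theta=V[h]^{-1}$. Then $\|\Theta\|\le H$. For a symmetric $G$ with $\|G\|\le H^{12}$, set

$$M=\Omega A^{-1}(H^{13}V-G)A^{-\top}\Omega\succeq0,\qquad \langle G\rangle=\operatorname{tr}(\Theta\,G[h]).$$

The band sums and $(s_{h_1},\dots,s_{h_K})$ are invertible linear functions of each other. Equation 1 therefore gives

$$J=J_*+\langle G\rangle,\qquad J_*=\operatorname{tr}(M\Sigma)-H^{13}K.$$

Also, $J\le\operatorname{tr}(M\Sigma)=\operatorname{tr}(H^{13}I-V^{-1}G)\le2H^{14}$.

Choose $G=G_0+H^5G_1+H^{11}G_2$, whose only nonzero entries are:

- $G_0(x,x')=(-1)^{i+j}$ for conflicting $x\in W_i$ and $x'\in W_j$;
- $G_1(x,x')=-1$ for distinct $x,x'$ in the same $W_i$;
- $G_2(x,x)=1$ for $x<H$ outside all the $W_i$.

Then $\|G\|\le H^{12}$, and both $|\langle G_0\rangle|$ and $|\langle G_1\rangle|$ are at most $H^3$.

(2) *Each list must receive one cut.* The number $1/\Theta_{ii}$ is the residual variance of $s_{h_i}$ after linear regression on the other observed partial sums. It is at most $H^2$. An internal cut outside all the $W_i$ therefore gives $\langle G\rangle\ge H^9-H^8-H^3\ge1$.

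Suppose instead that all internal cuts lie in the sets $W_l$, and that two share a set. Either of these two cuts has $\Theta_{ii}\ge n^{-2}$. If $\mathbf 1_l$ indicates the cuts in $W_l$, then

$$\langle G_1\rangle=\sum_{i\le k}\Theta_{ii}-\sum_{l\le k}\mathbf 1_l^\top\Theta\mathbf 1_l.$$

Fix a smooth $\psi_0$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. The vector $\psi(x)=\psi_0(x/d-l)$ restricts to $\mathbf 1_l$ on the cuts. Its difference $u=A^{-1}\psi$ vanishes at both ends and satisfies $\|u\|^2=O(d^{-1})$ and $\|\nabla u\|^2=O(d^{-3})$. By the Schur complement formula and equation 8,

$$\mathbf 1_l^\top\Theta\mathbf 1_l\le\psi^\top V^{-1}\psi=\|u\|_\Omega^2\le\|u\|^2+\frac{\|\nabla u\|^2}{1-\phi}\le\frac{C_1}d$$

for an absolute $C_1$. Taking $C_0\ge2C_1$ gives $\langle G_1\rangle\ge1/(2n^2)\ge1/H$. Thus $\langle G\rangle\ge H^4-H^3\ge1$.

(3) *Every conflict is charged.* In the remaining case, $h_i\in W_i$ for all $i\le k$. Then $\langle G\rangle=\langle G_0\rangle$, and all widths lie in $[d/2,2d]$. Since $\Delta\le1$, it suffices to prove

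$$(-1)^{i+j}\Theta_{ij}\ge\Delta/2\qquad(i<j\le k). \tag{12}$$

Let $z_l$ be the $l$-th band sum, and put $g_l=(1-\phi^{n_l})/(1-\phi)$. Let $\hat q_l$ be the best linear predictor of $q_{h_l}$ from $z_1,\dots,z_l$, with variance $\varpi_l\le1$ and $\hat q_0=0$. By the autoregressive structure, the uncorrelated innovations of the $z_l$ and their variances are

$$\zeta_l=z_l-\phi g_l\hat q_{l-1},\qquad v_l=\operatorname{Var}z_l-\phi^2g_l^2\varpi_{l-1}\le H^2.$$

Projecting $q_{h_l}$ onto the innovations gives $\hat q_l=\phi^{n_l}\hat q_{l-1}+\gamma_l\zeta_l=\gamma_lz_l-f_l\hat q_{l-1}$, where

$$\gamma_l=\frac{g_l(1-\phi^{n_l+1}\varpi_{l-1})}{v_l},\qquad f_l=\frac{\phi g_l^2-\phi^{n_l}\operatorname{Var}z_l}{v_l}.$$

Put $x=(1-\phi)n_l\ge5$. Then $\phi^{n_l}\le e^{-x}$, $\phi^{n_l-1}\le e^{1-x}$ and $\operatorname{Var}z_l\le2x/(1-\phi)^2$. It follows that $\gamma_l\ge1/(2H^2)$ and

$$f_l\ge\phi\,\frac{(1-e^{-x})^2-2xe^{1-x}}{2x}\ge\frac\phi{4x}\ge f.$$

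Unrolling the recursion gives

$$\zeta_l=z_l+\sum_{i<l}(-1)^{l-i}\phi g_l\gamma_i\Big(\prod_{i<j<l}f_j\Big)z_i.$$

Substitute $z_i=s_{h_i}-s_{h_{i-1}}$ to write $\zeta_l=\sum_{i\le l}E_{li}s_{h_i}$. The coefficients above alternate in sign, so no cancellation occurs. We get $E_{ll}=1$ and $(-1)^{l-i}E_{li}\ge\phi f^k/(2H^2)$ for $i<l$.

Finally, $\Theta_{ij}=\sum_{l\ge j}E_{li}E_{lj}/v_l$ for $i<j$. Every term has sign $(-1)^{i+j}$, and the term $l=j$ alone proves equation 12. □

*Proof of Theorem 4.* (a) In Lemma 4, take $n=2$, $k=r+3$, $d=4C_0k$ and $\phi=1-10/d$. Declare a single conflict, between an item of the first list and an item of the last.

Fix the intermediate choices and vary the first and last. Three of the four resulting partitions have risk $J_*$, and the fourth has risk at least $J_*+\Delta$. By equation 11, a uniform relative error $\eta$ must satisfy $\Delta\le8H^{14}\eta$. Here $H=O(k^2)$, $\phi\ge1/2$ and $f\ge1/160$, so $\eta\ge c^{r+1}$ for an absolute $c>0$.

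For the other parts, divide the $m$ clauses of a 3-SAT formula into $k$ groups. List the assignments to each group's variables that satisfy that group. If a list is empty, the formula is unsatisfiable. Otherwise, pad the lists to a common length by repetition. Two items conflict if they disagree on a variable. A conflict-free selection exists exactly when the formula is satisfiable.

(b) Take $k=m$, $n=8$ and $d=\max\{64C_0m,\lceil10/(1-\phi)\rceil\}$. For fixed $\phi$, Lemma 4 is a polynomial-time reduction to deciding whether $\min J\le J_*$.

(c) Take $k=\lceil\sqrt m\rceil$ groups of at most $k$ clauses, with $n=8^k$, $d=C_0kn^2$ and $\phi=1-10/d$. Put $\varepsilon=\Delta/(4H^{14})$.

If the formula is satisfiable, a $(1+\varepsilon)$-optimal partition has risk at most $J_*+\Delta/2$. Otherwise, every partition has risk at least $J_*+\Delta$. Evaluating the returned partition therefore decides satisfiability.

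The quantities $H$, $1/\varepsilon$ and $1/(1-\phi)$ are all $2^{\Theta(k)}$, and the input length is $2^{O(k)}$. Either stated running time would decide 3-SAT in time $2^{o(k^2)}=2^{o(m)}$, contradicting ETH. □

## B RELATED WORK AND POSITIONING

**Temporal coarsening.** The problem, the truncation surrogate, and the compound-symmetry and wide-band results that we start from are due to Anonymous (2026). The dynamic program in Algorithm 1 is that of Fisher (1958) and Bellman (1961) with a longer state.

**Sampling design.** Observing band sums is equivalent to sampling the partial-sum process at the cuts. Additivity for Markov processes, the mechanism behind sufficiency in Theorem 1(b), is classical in that setting (Sacks & Ylvisaker, 1966). Sharp asymptotics and asymptotically optimal designs for random integrals appear in Benhenni & Cambanis (1992), Stein (1995) and Ritter (1996). Those results fix the process and task and let the budget grow. Ours hold at each budget, for all tasks and partitions.

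**Subset selection.** Das & Kempe (2008) give algorithms for one regression target under structured covariances, including an exact algorithm for point observations with exponentially decaying covariance on a line. Band sums of an AR(1) process do not separate past from future as point observations do. Mahalanabis & Štefankovič (2012) give approximation schemes for total unobserved variance in Gaussian fields of bounded treewidth. That objective has no cross terms between distant variables. Such cross terms are what Lemma 4 exploits, and Theorem 4(c) shows that they rule out a fully polynomial scheme uniform in $\phi$, under ETH.

**Exponential localization.** Geometric decay is a well-known phenomenon, and we do not claim it as new. It holds for inverses of well-conditioned band matrices (Demko et al., 1984), for spline projections on arbitrary knots (de Boor, 1976), and in numerical homogenization, including conditioning on local averages (Målqvist & Peterseim, 2014; Owhadi, 2017). The iteration in the proof of Theorem 2 is adapted from Kornhuber et al. (2018). The constant $1/2$ in equation 9 extends the diagonal dominance of the cubic-spline equations (Ahlberg et al., 1967), and the inclusion–exclusion in equation 5 follows the pattern of cluster expansions (Kikuchi, 1951). Our contribution is to turn localization into a relative error bound for the risk, uniform in the task, the partition and the correlation length, and to derive from it approximation schemes with matching lower bounds.
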